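# A Border-Type Theorem for Fair and Differentially Private Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiring, admission and assignment procedures should choose qualified people, treat protected groups equally, and reveal little about any applicant. Khalili, Zhang, Abroshan and Sojoudi showed that the exponential mechanism is sometimes perfectly fair. We ask what differentially private selection can achieve in general.

Group fairness and accuracy depend only on an algorithm's *profile*, the joint law of its outcome with each single applicant's record. For $n$ independent applicants and any finite set of outcomes, we characterize the profiles of $\epsilon$-differentially private algorithms by two explicit conditions, up to a factor of order $L=\lceil\log_2(2+n\epsilon^2)\rceil$.

It follows that any algorithm which hides each record from an observer with no side information can be replaced by a mixture of $\epsilon$-differentially private exponential mechanisms. The replacement multiplies every fairness gap, and the accuracy advantage over a lottery, by exactly the same factor $\Omega(1/L)$. Perfect fairness is therefore preserved. When $\epsilon\le L^{-3}$, the factor can be made a universal constant at privacy level $L\epsilon$. For identically distributed applicants, we preserve average fairness and accuracy up to an explicit factor that does not depend on $n$.

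## 1 Introduction

Automated decisions about people are usually subject to joint constraints. An employer has a fixed number of openings, a funder supports whole teams, and a school district must produce a feasible assignment. The result is often public, and it carries information about the records on which it was based.

Khalili et al. [11] studied fairness and privacy when $m$ of $n$ applicants are selected. They gave conditions on the score distributions under which the exponential mechanism [16] satisfies equal opportunity [9] exactly at some privacy level. They also gave conditions under which it never does. Their work raises two general questions. Which combinations of fairness and accuracy can *any* differentially private algorithm attain? How much is lost by using exponential mechanisms?

These questions are difficult because the requirements have different forms. Fairness and accuracy concern one applicant at a time, averaged over everyone else. Differential privacy constrains the entire outcome on every database, however unlikely.

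We compare differential privacy with the much weaker requirement that also averages over everyone else, known as *inferential privacy*. A deterministic rule can be inferentially private while having no finite differential privacy level. We prove that the two requirements nevertheless allow the same fairness and accuracy, up to a logarithmic factor, in every selection problem with independent applicants.

**Related work.** The closest works are [11] and its sequential counterpart [12], which analyze particular selection procedures. Cummings et al. [5] show that a private learner cannot guarantee an exactly fair classifier of nontrivial accuracy. Like [11], we take the population distribution as known, so that result does not apply.

Huang and Kannan [10] observe that the exponential mechanism maximizes welfare plus an entropy term. Its standard additive loss bound is $O(\epsilon^{-1}\log|\mathcal O|)$ for an outcome set $\mathcal O$, which can exceed the total welfare in a selection problem. McKenna and Sheldon [15] improve on the exponential mechanism in a model where one record may change every candidate's score.

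Inferential, or noiseless, privacy is studied in [3, 7]. Ghosh and Kleinberg [7] bound the inferential privacy of differentially private algorithms. We go in the opposite direction, on the same applicants, and retain each applicant's dependence on the outcome.

Without privacy, Border [4] characterized the feasible interim winning probabilities of a single-item auction. Gopalan, Nisan and Roughgarden [8] found complexity barriers to exact extensions, even for a yes-or-no decision. Our characterization is approximate and, to our knowledge, the first for differential privacy with arbitrary outcomes.

The proofs borrow ideas from the theory of random processes:

- Optimization over couplings with a prescribed outcome law goes back to Fernique. Van Handel [18] uses it to prove a comparison theorem that is a Gaussian, non-private analogue of ours.
- Splitting into Euclidean and $\ell_1$ parts is central to the theorem of Bednorz and Latała [2].
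- Chaining with mutual information appears in [1, 13], and its connection with posterior variance in [14, 19].

These results do not control how a coupling responds to a change in one record, which is what privacy requires.

**Main contributions.**

- We characterize the profiles of differentially private algorithms up to a factor $O(L)$, and show that mixtures of exponential mechanisms suffice (Theorem 1). The constants do not depend on the outcomes, the feature spaces or the distributions.
- In the high-privacy regime, we construct an adaptive algorithm that loses only a universal constant in accuracy advantage, at privacy level $L\epsilon$ (Theorem 2).
- Both constructions preserve all group fairness equalities exactly and simultaneously, including those for groups the decision-maker has not specified (Corollaries 1 and 2).
- For identically distributed applicants and any family of feasible sets, we obtain an explicit factor independent of $n$ (Theorem 3).

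Section 2 gives the model and Section 3 the general results. Section 4 treats identically distributed applicants, Section 5 gives an example, and Section 6 concludes. The proofs are in the appendix.

## 2 Model

Applicant $i\in\{1,\dots,n\}$ has observable features $X_i$, a protected attribute $A_i$, and a hidden qualification $Y_i\in\{0,1\}$. The tuples $(X_i,A_i,Y_i)$ are independent, with known distributions that may differ. The features lie in a finite set and have a positive probability mass function $f_i$. They may, for example, be scores from a pre-trained model.

An algorithm observes the database $X=(X_1,\dots,X_n)$ and returns an outcome $O$ in a finite set $\mathcal O$. Outcomes may be subsets, teams, matchings or rankings. We write $\mu$ for the law of $O$ and discard outcomes of probability zero.

**Arrays.** An *array* $v$ assigns a number $v_i(x)$ to each applicant $i$ and feature value $x$. Put

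$$\langle u,v\rangle=\sum_i\sum_x f_i(x)u_i(x)v_i(x),\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\langle |v|,1\rangle,$$

and let $\|v\|_\infty$ be the largest absolute entry. For a database $D=(x_1,\dots,x_n)$, put $v[D]=\sum_i v_i(x_i)$. An array is *centered* if $\sum_x f_i(x)v_i(x)=0$ for every $i$.

**Definition 1 (Profile and copy).** The *profile* of an algorithm is the family of arrays $s(o)$ given by

$$s_i(o,x)=\frac{\Pr\{O=o\mid X_i=x\}}{\mu(o)}-1 .$$

Another algorithm is a *$\lambda$-copy* of it if it has the same outcome law $\mu$ and has profile $\lambda s$.

Profiles belong to the linear space $\mathcal V_\mu$ of families of centered arrays satisfying $\sum_o\mu(o)s(o)=0$.

### 2.1 Differential and inferential privacy

**Definition 2 ([6, 7]).** An algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if

$$\Pr\{O=o\mid X=D\}\le e^\epsilon\Pr\{O=o\mid X=D'\}$$

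for all $o$ and all databases $D,D'$ differing in one record. It is *$\epsilon$-inferentially private* ($\epsilon$-IP) if

$$\Pr\{O=o\mid X_i=x\}\le e^\epsilon\Pr\{O=o\mid X_i=x'\}\qquad\text{for all }o,i,x,x'.$$

By independence, $\epsilon$-DP implies $\epsilon$-IP.

### 2.2 Exponential mechanisms

An *exponential mechanism* with base measure $\nu$ and weight arrays $w(o)$ returns $o$ on input $D$ with probability proportional to $\nu(o)e^{w(o)[D]}$. It is $4\eta$-DP if $\|w(o)\|_\infty\le\eta$ for all $o$. The mechanism of [11] has this form with uniform $\nu$. A *mixture* chooses one of finitely many mechanisms at random, independently of the data.

### 2.3 Fairness metric

Let $K_i$ indicate that the outcome selects applicant $i$. The equal opportunity gap is

$$\gamma_i=\Pr\{K_i=1\mid A_i=0,Y_i=1\}-\Pr\{K_i=1\mid A_i=1,Y_i=1\}.$$

An algorithm is *perfectly fair* if every $\gamma_i$ is zero.

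More generally, a *fairness gap* is a difference between the probabilities of an event about $O$ conditional on two events about $(X_i,A_i,Y_i)$. This covers demographic parity, equalized odds and any number of groups.

### 2.4 Accuracy metric

Suppose each outcome selects $m$ applicants. Following [11], the accuracy is $\theta=\frac1m\sum_i\Pr\{K_i=1,Y_i=1\}$. The *advantage* is

$$\alpha=\frac1m\sum_i\operatorname{Cov}(K_i,Y_i).$$

It is the amount by which $\theta$ exceeds the accuracy of a lottery that draws from $\mu$ without reading the data. For identically distributed applicants, $\alpha=\theta-\Pr\{Y_1=1\}$.

## 3 Analysis

Throughout this section, $0<\epsilon\le1$ and $L=\lceil\log_2(2+n\epsilon^2)\rceil$. The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

### 3.1 Fairness–Privacy Trade-off

We begin with conditions that every private algorithm must satisfy.

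**Lemma 1.**

1. The profile of every algorithm satisfies
$$\sum_o\mu(o)e^{\langle v,s(o)\rangle}\le e^{\|v\|^2}\qquad\text{for all arrays }v\text{ with }\|v\|_\infty\le1. \tag{F}$$
2. The profile of an $\epsilon$-IP algorithm satisfies $\|s(o)\|_\infty\le2\epsilon$ for all $o$.
3. Passing to a $\lambda$-copy multiplies every fairness gap, and the advantage, by $\lambda$.

Condition (F) is a feasibility condition unrelated to privacy. The second condition concerns one applicant at a time. Our main theorem shows that, up to scaling, these are the only obstructions.

**Theorem 1.** Let $\mu$ be any outcome law. Suppose $s\in\mathcal V_\mu$ satisfies (F) and $\|s(o)\|_\infty\le\epsilon$ for all $o$. Then some mixture of $\epsilon$-DP exponential mechanisms has outcome law exactly $\mu$ and profile exactly $(c/L)s$.

The obstacle is that the other applicants' records may nearly determine the outcome of an exponential mechanism, leaving an applicant's own record with little influence. When this happens, however, a simulated database describes the outcome well while carrying little information about it. The proof shows that such descriptions at $L$ successive scales limit what any algorithm can achieve.

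Theorem 1 uses one scale in each run. Using the scales in sequence moves the logarithm from the profile to the privacy level.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose also that $\epsilon L^3\le1$. Then some $L\epsilon$-DP algorithm has outcome law exactly $\mu$ and profile exactly $cs$.

By Lemma 1, both theorems apply to half the profile of any $\epsilon$-IP algorithm.

**Corollary 1.** Every $\epsilon$-IP algorithm has an $\epsilon$-DP $(c/L)$-copy. If $\epsilon L^3\le1$, it also has an $L\epsilon$-DP $c$-copy. Every fairness gap that vanishes for the original algorithm vanishes for these copies.

For comparison, the obvious conversion picks a random applicant $i$ and samples from $\Pr\{O=\cdot\mid X_i\}$. It is $\epsilon$-DP, but it is only a $(1/n)$-copy.

When $\epsilon L^3>1$, a constant-factor copy is available at a price depending on the smallest feature probability $f_{\min}$. Replace each record by a fresh draw with probability $1/2$, then run the original algorithm. The result is a $\frac12$-copy with privacy level $\ln(1+1/f_{\min})\le\epsilon L^3\ln(1+1/f_{\min})$.

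### 3.2 Accuracy–Privacy Trade-off

Fix any collection of fairness gaps and a nonnegative bound on the absolute value of each. Perfect fairness is a special case. Let $\alpha_{\rm DP}(\epsilon)$ and $\alpha_{\rm IP}(\epsilon)$ be the largest advantages of $\epsilon$-DP and $\epsilon$-IP algorithms that meet these bounds. Corollary 1 and Lemma 1 give the following.

**Corollary 2.** In every selection problem,

$$\frac cL\,\alpha_{\rm IP}(\epsilon)\le\alpha_{\rm DP}(\epsilon)\le\alpha_{\rm IP}(\epsilon),$$

and a mixture of exponential mechanisms attains the lower bound. If $\epsilon L^3\le1$, then also $\alpha_{\rm DP}(L\epsilon)\ge c\,\alpha_{\rm IP}(\epsilon)$.

Thus, once their weights and base measures may be chosen, mixtures of exponential mechanisms are within $O(L)$ of the best fair private algorithm. Their privacy guarantee holds on every database. Only their fairness and accuracy rely on the assumed distributions.

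## 4 Choosing among identically distributed applicants

Now suppose, as in [11], that the applicants are identically distributed. Their features take $d\ge2$ values, each with probability at least $f_{\min}$. Let $\mathcal O$ be any family of $m$-element sets of applicants.

The advantage and the average gap $\frac1n\sum_i\gamma_i$ are linear functions of $q-m/n$, where

$$q(x)=\frac1n\sum_i\Pr\{K_i=1\mid X_i=x\}$$

is the *selection curve*. Preserving this curve costs less than preserving the entire profile.

For a set $B$ of feature values, let $\mathscr E_B$ select $o$ with probability proportional to

$$\nu_B(o)\exp\big(\epsilon\,|\{i\in o:x_i\in B\}|\big).$$

Here $\nu_B$ is chosen to make the outcome law $\mu$, which is possible by Lemma 2. Changing one record moves all exponents in the same direction by at most $\epsilon$, so $\mathscr E_B$ is $\epsilon$-DP.

**Theorem 3.** Let $\epsilon>0$, and let an $\epsilon$-IP algorithm have outcome law $\mu$ and selection curve $q$. Then a mixture of the mechanisms $\mathscr E_B$ has selection curve $m/n+\lambda(q-m/n)$, where

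$$\lambda=\frac1{(2+e^\epsilon)\min\{d-1,\;2+2\ln(1/f_{\min})\}}.$$

The factor does not depend on $n$, $m$ or the feasible family. For binary scores and small $\epsilon$, it is close to $1/3$. If the family is invariant under a transitive group of relabelings, as in [11], a random relabeling makes each applicant's gap equal to the average gap.

## 5 Example

**Case study: hiring one of two teams.** Split an even number $n\ge4$ of applicants into two equal teams, labeled by $\sigma_i\in\{\pm1\}$. Let the scores $X_i$ be uniform in $\{\pm1\}$, and put $Z=\sum_i\sigma_iX_i$. The rule $O=\operatorname{sign}Z$, with random tie-breaking, hires the stronger team. Its profile is

$$s_i(o,x)=o\,\sigma_i\,x\,\frac{E|Z|}{n}.$$

It is therefore $\epsilon$-IP with $\epsilon=\Theta(n^{-1/2})$. Here $L=O(1)$, so Corollary 1 gives an $\epsilon$-DP copy with a constant factor.

Some scaling is necessary. A $1$-copy would satisfy $E[OZ]=E|Z|$, so it would always hire the stronger team. It would then have no finite differential privacy level.

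Randomizing each record separately does much worse. If each applicant independently submits an $\epsilon$-DP report, the posterior means of the $X_i$ are independent, centered and bounded by $\epsilon$. Any decision based on these reports has $E[OZ]\le\epsilon\sqrt n=O(1)$, so a copy obtained this way has $\lambda=O(n^{-1/2})$.

## 6 Conclusion

For independent applicants, differential privacy permits the same group fairness and accuracy as inferential privacy, up to a logarithmic factor and under arbitrary constraints on the outcome. Mixtures of exponential mechanisms achieve this bound while preserving perfect fairness exactly.

The results are existence theorems, and we make no claim of computational efficiency. The constants in Theorems 1 and 2 are not optimized. We have not determined whether the factor $L$ is necessary in general.

## References

1. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS 2018.
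2. W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics* 180, 2014.
3. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.
4. K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica* 59, 1991.
5. R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct 2019.
6. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
7. A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508.
8. P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. EC 2015.
9. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.
10. Z. Huang, S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. FOCS 2012.
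11. M. M. Khalili, X. Zhang, M. Abroshan, S. Sojoudi. Improving fairness and privacy in selection problems. AAAI 2021; arXiv:2012.03812.
12. M. M. Khalili, X. Zhang, M. Abroshan. Fair sequential selection using supervised learning models. arXiv:2110.13986.
13. J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
14. J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.
15. R. McKenna, D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. NeurIPS 2020.
16. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
17. R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly* 74, 1967.
18. R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
19. I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

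## Appendix

### Proofs

All random variables below take finitely many values, and $I$ denotes mutual information in nats. Products, exponentials and clipping of arrays are entrywise.

**Proof of Lemma 1.** For $\|v\|_\infty\le1$, independence and the inequality $e^t\le1+t+t^2$ on $[-1,1]$ give

$$E\exp\big(v[X]-\langle v,1\rangle\big)\le e^{\|v\|^2}. \tag{1}$$

Since $\langle v,s(O)\rangle=E\{v[X]-\langle v,1\rangle\mid O\}$, Jensen's inequality gives (F).

For part 2, $\mu(o)$ is an average of the numbers $\Pr\{O=o\mid X_i=x'\}$. Hence $1+s_i(o,x)\in[e^{-\epsilon},e^\epsilon]$, and $e^\epsilon-1\le2\epsilon$.

For part 3, $O$ is independent of $(A_i,Y_i)$ given $X_i$. The joint law of $(O,X_i,A_i,Y_i)$ is therefore

$$\mu(o)\,(1+s_i(o,x))\Pr\{X_i=x,A_i=a,Y_i=y\}.$$

So every gap and every covariance $\operatorname{Cov}(K_i,Y_i)$ is linear in $s$. ∎

The theorems use three auxiliary lemmas. The first two are standard.

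**Lemma 2 (Balancing).** Let $Q$ be a positive law on databases, let $\mu'$ be a positive law on a finite set, and let $w(z)$ be arrays indexed by that set. There is a base measure for which the exponential mechanism has output $Z\sim\mu'$ when $X\sim Q$. We call this mechanism *balanced*.

Its joint law maximizes $E\,w(Z)[X]-I(Z;X)$ among all couplings of $Q$ and $\mu'$. In particular, if $X'\sim Q$ is independent of $Z$, then

$$I(Z;X)\le E\,w(Z)[X]-E\,w(Z)[X']. \tag{2}$$

*Proof.* A positive matrix can be scaled by rows and columns to have any prescribed positive marginals with equal totals [17]. So there is a coupling of the form $Q(D)\mu'(z)\exp(w(z)[D]+a(z)+b(D))$, and it defines the required mechanism. Its objective value exceeds that of any other coupling by the relative entropy of the other coupling with respect to it. Comparison with the product coupling gives (2). ∎

**Lemma 3 (Entropy inequality).** Let $v$ be an array determined by a random variable $Z$, with $\|v\|_\infty\le1$. If $X$ has the product law, then

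$$\big|E\{v[X]-\langle v,1\rangle\}\big|\le I(Z;X)+E\|v\|^2. \tag{3}$$

If a random array $\xi$ satisfies $Ee^{\langle v',\xi\rangle}\le e^{\ell+\|v'\|^2}$ for every fixed $v'$ with $\|v'\|_\infty\le1$, then

$$E\langle v,\xi\rangle\le I(Z;\xi)+\ell+E\|v\|^2. \tag{4}$$

*Proof.* Apply the inequality $E_{P'}h\le\mathrm{KL}(P'\|P)+\ln E_Pe^h$, with $P'$ the conditional law given $Z$ and $P$ the unconditional law. Then average over $Z$. For (3), use (1) with $v$ and with $-v$. ∎

Given centered arrays $u(o)$, define the *gain* of an algorithm as $E\,u(O)[X]$. If its profile is $s'$, its gain equals $E\langle u(O),s'(O)\rangle$.

**Lemma 4 (Monotone weights).** Suppose that, for each $(i,x)$, the entry $y_i(o,x)$ is a nondecreasing, 1-Lipschitz function of $u_i(o,x)$. Let $\beta>0$ satisfy $\|\beta y(o)\|_\infty\le1/4$ for all $o$. Consider a balanced mechanism with weights $\beta y$ under the product law, and put

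$$V=E\|y(O)-E[y(O)\mid X]\|^2.$$

Then its gain is at least $c\beta V$, and $I(O;X)\le C\beta^2V$.

*Proof.* Fix $i$ and the other records $X_{-i}$. Let $\omega$ be the outcome law obtained by deleting applicant $i$'s term from the exponent. When $X_i=x$, the true outcome law has density

$$\rho_x=\frac{e^{\beta y_i(\cdot,x)}}{E_\omega e^{\beta y_i(\cdot,x)}}\in[e^{-1/2},e^{1/2}]$$

with respect to $\omega$. Put $\sigma_i(x)^2=\operatorname{Var}_\omega y_i(\cdot,x)$. By the density bounds, $V$ and $E\|\sigma\|^2$ agree within a factor $e^{1/2}$.

Because $u(o)$ is centered, applicant $i$ contributes

$$E\sum_xf_i(x)\operatorname{Cov}_\omega\big(u_i(\cdot,x),\rho_x\big)$$

to the gain. As a function of $y_i(\cdot,x)$, the density $\rho_x$ has slope between $e^{-1/2}\beta$ and $e^{1/2}\beta$. Write the covariance using two independent draws from $\omega$. Monotonicity and the Lipschitz bound show that it is at least $e^{-1/2}\beta\sigma_i(x)^2$. This proves the first claim.

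Applicant $i$ contributes

$$\beta E\sum_{x,x'}f_i(x)f_i(x')\operatorname{Cov}_\omega\big(y_i(\cdot,x)-y_i(\cdot,x'),\rho_x\big)$$

to the right side of (2). This covariance is at most $e^{1/2}\beta\,\sigma_i(x)(\sigma_i(x)+\sigma_i(x'))$. Summing over $i$ gives $I(O;X)\le2e^{1/2}\beta^2E\|\sigma\|^2$. ∎

**Proof of Theorem 1.** Consider mixtures of exponential mechanisms whose weights are bounded by $\epsilon/4$, with overall outcome law $\mu$. Their profiles form a convex set $\mathcal K\subseteq\mathcal V_\mu$.

For $u\in\mathcal V_\mu$, let $G$ be the supremum of their gains. This is the support function of $\mathcal K$ at $u$. We prove that, for every $u\ne0$,

$$G>0\qquad\text{and}\qquad E_\mu\langle u(O),s(O)\rangle\le CLG. \tag{5}$$

By separation, the first inequality puts $0$ in the interior of $\mathcal K$, and the second puts $s/(CL)$ in its closure. Hence $s/(2CL)\in\mathcal K$, as required.

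*Step 1: grouping outcomes by size.* For integers $j\ge1$, put

$$S_j(o)=\max\{\langle u(o),v\rangle:\ \|v\|_\infty\le\epsilon,\ \|v\|^2\le j\},\qquad \Lambda=E_\mu S_1(O)>0.$$

Then $S_j$ is nondecreasing in $j$, and $S_j\le\sqrt j\,S_1$. Let $j(o)$ be the least $j\ge1$ with $S_j(o)\le a_j:=2^j\Lambda$, and put $\pi_j=\mu\{o:j(o)=j\}$.

If $j(o)=j\ge2$, then $S_{j-1}(o)>a_j/2$. This and Markov's inequality give

$$\pi_j\le\sqrt j\,2^{1-j},\qquad \sum_j\pi_ja_j\le4E_\mu S_{j(O)}(O). \tag{6}$$

We claim that $G\ge cE_\mu S_{j(O)}(O)$.

Fix $o$ and write $j=j(o)$. By Lagrange multipliers, a maximizer $v$ for $S_j(o)$ can be taken to be either a positive multiple of $u(o)$ clipped to $[-\epsilon,\epsilon]$, or $\epsilon\operatorname{sign}u(o)$. In both cases it is a nondecreasing function of $u(o)$. Put

$$w=v/8,\qquad \kappa=e^{j/16},\qquad \psi(D)=\frac{e^{w[D]}}{Ee^{w[X]}},\qquad p_o(D)=\frac{\psi(D)}{\psi(D)+\kappa}.$$

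By (1) and Jensen's inequality, $E\psi^2\le e^{4\|w\|^2}\le\kappa$. Applying Jensen's inequality under the law with density $\psi$ gives

$$\frac1{4\kappa}\le E\frac{\kappa\psi}{(\psi+\kappa)^2}=E\,p_o(1-p_o)\le Ep_o\le\frac1\kappa .$$

Let $F_i(t)$ be the expectation of $p_o$ when $w_i(X_i)$ is replaced by $t$. The function $p_o$ is logistic in $w[D]$, and the logarithm of the logistic derivative is 1-Lipschitz. Thus $F_i'(t)\ge e^{-1/4}/(4\kappa)$ for $|t|\le1/8$.

Two nondecreasing functions of the same variable have nonnegative covariance. Since $u(o)$ is centered, it follows that

$$E\{p_o(X)u_i(o,X_i)\}\ge\frac c\kappa\,E\{w_i(X_i)u_i(o,X_i)\}.$$

Summing over $i$ gives $E\{p_o(X)\,u(o)[X]\}\ge cS_j(o)\,Ep_o$.

Now consider the following algorithm.

1. Draw a fallback outcome from $\mu$.
2. Independently, propose $o$ with probability $c_0\mu(o)/Ep_o$. With the remaining probability, propose nothing.
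3. If $o$ was proposed, return it with probability $p_o(D)$. In all other cases, return the fallback.

By (6), $\sum_j\pi_je^{j/16}\le C$, so a universal $c_0>0$ makes the proposal probabilities sum to at most one. The algorithm is a mixture of exponential mechanisms on at most two outcomes, with weights bounded by $\epsilon/8$. Its outcome law is $c_0\mu+(1-c_0)\mu=\mu$. The fallback contributes no gain, because $E_\mu u=0$. This proves the claim, and in particular $G\ge c\Lambda>0$.

For each nonempty class $j$, let $\mu_j$ be $\mu$ conditioned on the class, and let $\ell_j=\ln(1/\pi_j)$. Define $G_j\ge0$ as $G$ was defined, with outcome law $\mu_j$. Put

$$b_j=G_j+a_j(1+\ell_j/j).$$

Mixing over classes shows that $\sum_j\pi_jG_j\le G$. The inequality $\ln t\le t$ gives $\pi_j\ell_j\le\pi_j\,j\ln4+4^{-j}$. Together with (6) and the claim, these yield

$$\sum_j\pi_jb_j\le CG. \tag{7}$$

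*Step 2: describing the outcome at successive scales.* Fix a class $j$ and drop the subscripts on $a,b,\ell$. From now on $O\sim\mu_j$, and $u,s$ stand for $u(O),s(O)$. By (F),

$$Ee^{\langle v,s\rangle}\le e^{\ell+\|v\|^2}\qquad\text{whenever }\|v\|_\infty\le1. \tag{8}$$

Put $\beta_k=2^kj/a$ and $h_k=\epsilon/\beta_k$. Let $z_0=0$, and let $y_0$ be $u$ clipped to $[-h_0,h_0]$. Then

$$\beta_0\|y_0\|^2+\epsilon\|u-y_0\|_1\le a. \tag{9}$$

Indeed, the left side equals $\langle u,v\rangle$ for $v=\beta_0y_0$. If $\|v\|^2>j$, then $\sqrt j\,v/\|v\|$ would be feasible for $S_j$, with value at least $\sqrt j\|v\|/\beta_0>a$. This contradicts $S_j\le a$. So $v$ itself is feasible, and (9) follows.

We recursively construct simulated databases $X^0,\dots,X^{L-1}$. Write $T_k=(X^0,\dots,X^{k-1})$, with $T_0$ empty. Conditional on $T_k$, the construction maintains three properties:

- The array $z_k$ is fixed.
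- We have $\|y_k-z_k\|_\infty\le h_k$.
- Each entry of $y_k$ is a nondecreasing, 1-Lipschitz function of the corresponding entry of $u$.

Given $T_k$, take the mechanism with weights $\beta_k(y_k-z_k)/4$, balanced for the product law and the conditional law of $O$. Draw $X^k$ so that, given $T_k$, the pair $(X^k,O)$ is distributed as this mechanism's input and output.

Set $z_{k+1}=E[y_k\mid T_{k+1}]$, and let $y_{k+1}$ be $y_k$ clipped to within $h_{k+1}$ of $z_{k+1}$. This preserves the three properties. Put $V_k=E\|y_k-z_{k+1}\|^2$.

Drawing $T_k$ independently of the real data and running the corresponding mechanism is an allowed mixture with outcome law $\mu_j$. Its gain is at most $G_j\le b$. Lemma 4 therefore gives

$$\beta_kV_k\le Cb,\qquad I(O;X^k\mid T_k)\le C\beta_kb .$$

Consequently, for $0\le k\le L$ and a universal constant $C_1$,

$$I(O;T_k)\le C_1\beta_kb,\qquad \beta_kE\|y_k-z_k\|^2\le Cb,\qquad \epsilon E\|u-y_k\|_1\le CLb. \tag{10}$$

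The first bound follows from the chain rule and a geometric sum. The second follows from (9) when $k=0$, and from $E\|y_k-z_k\|^2\le V_{k-1}$ otherwise. For the third, note that

$$|y_k-y_{k+1}|=\big(|y_k-z_{k+1}|-h_{k+1}\big)_+\le\frac{|y_k-z_{k+1}|^2}{h_{k+1}}.$$

Thus $\epsilon E\|y_k-y_{k+1}\|_1\le\beta_{k+1}V_k\le Cb$, and we add these bounds to (9).

Finally, $2^L\ge n\epsilon^2$ gives

$$\epsilon\|y_L-z_L\|_1\le\epsilon nh_L\le a\le b. \tag{11}$$

*Step 3: bounding the target gain.* Put $U=E\langle u,s\rangle$, and write

$$U=E\langle u-z_L,s\rangle+\sum_{k<L}E\langle z_{k+1}-z_k,s\rangle .$$

The first term is at most $CLb$, by (10), (11) and $\|s\|_\infty\le\epsilon$.

For the others, apply (4) and (8) with

$$v=\beta_k(z_{k+1}-z_k)=\beta_kE[y_k-z_k\mid T_{k+1}],$$

which is bounded by $\epsilon\le1$. This gives

$$E\langle z_{k+1}-z_k,s\rangle\le\frac{I(O;T_{k+1})+\ell}{\beta_k}+\beta_kE\|y_k-z_k\|^2\le Cb,$$

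where we used $\ell/\beta_0=a\ell/j\le b$. Hence $U\le CLb$. Averaging over classes and using (7) proves (5). ∎

**Proof of Theorem 2.** The profiles of $L\epsilon$-DP algorithms with outcome law $\mu$ form a compact convex set containing $\mathcal K$. Fix $u\neq0$ and a class $j$, and keep the notation above. We construct an $L\epsilon$-DP algorithm with outcome law $\mu_j$ and gain at least

$$cU-Cb. \tag{12}$$

This suffices. Mixing over classes and using (7), the best $L\epsilon$-DP gain $G'$ satisfies $G'\ge cE_\mu\langle u,s\rangle-CG$. Since also $G'\ge G$, we get $E_\mu\langle u,s\rangle\le CG'$, and separation finishes the proof.

*Step 1: the value of limited information.* Call a random array $\xi$, jointly distributed with $O$, *admissible* if $\|\xi\|_\infty\le\epsilon$ and (8) holds with $\xi$ in place of $s$.

Put $H_r=32(j+\ell)2^r$. For $0\le r<L$, define

$$\Phi_r=\sup\big\{E\langle u,\xi\rangle:\ \xi\text{ admissible},\ I(O;\xi)\le H_r,\ E\|\xi\|^2\le H_r\big\},$$

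and put $\Phi_L=U$. We need three facts.

**(a)** $\Phi_0\le Cb$.

Indeed, $\langle u,\xi\rangle\le\epsilon\|u-y_0\|_1+\beta_0\|y_0\|^2+\|\xi\|^2/\beta_0$. Now use (9) and $H_0/\beta_0\le32b$.

**(b)** Let $1\le r\le L$. If $\xi$ is admissible, $E\|\xi\|^2\le H_r$ and $I(O;\xi)\le H_r/32$, then $E\langle u,\xi\rangle\le\Phi_{r-1}$.

To see this, apply (4) with $v=E[\xi\mid O]/2$. It gives

$$E\|E[\xi\mid O]\|^2\le4\big(I(O;\xi)+\ell\big)\le H_r/4 .$$

Average four copies of $\xi$ that are conditionally independent given $O$. The average is admissible by convexity, and it has the same expected inner product with $u$. Its expected squared norm is at most $H_r/4+H_r/4=H_{r-1}$. Its information about $O$ is at most $4H_r/32\le H_{r-1}$. So it is feasible for $\Phi_{r-1}$.

**(c)** For each $r$ there is a random variable $\zeta_r$ with $I(O;\zeta_r)\le H_r/128$ and the following property. Every random array $e$ with

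$$E[e\mid\zeta_r]=0,\qquad \|e\|_\infty\le\epsilon,\qquad E\|e\|^2\le H_r$$

satisfies $|E\langle u,e\rangle|\le CLb$.

Take $\zeta_r=T_k$, where $k\le L$ is the largest index with $C_1\beta_kb\le H_r/128$. If there is no such index, take $k=0$. Since $z_k$ is determined by $T_k$,

$$E\langle u,e\rangle=E\langle u-y_k,e\rangle+E\langle y_k-z_k,e\rangle .$$

The first term is at most $CLb$ in absolute value, by (10). If $k=L$, the second is bounded by (11). If $k<L$, then $H_r\le256C_1\beta_kb$, and Cauchy–Schwarz with (10) bounds it by $Cb$.

*Step 2: the algorithm.* For $1\le r<L$, choose $\xi_r$ feasible for $\Phi_r$ with $E\langle u,\xi_r\rangle\ge\Phi_r-b/L$. Let $\xi_L=s$. This array is admissible, and $\|s\|^2\le n\epsilon^2\le H_L$.

Choose a residue class $\mathcal R\subseteq\{1,\dots,L\}$ modulo $9$ such that

$$\sum_{r\in\mathcal R}(\Phi_r-\Phi_{r-1})\ge\frac{U-\Phi_0}9. \tag{13}$$

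Define a *target law* by making all the $\zeta_r$ and $\xi_r$ conditionally independent given $O$.

The algorithm goes through $r\in\mathcal R$ in increasing order, drawing first $\zeta_r$ and then $\xi_r$. At the end it draws $O$. Let $\Pi_r$ denote everything drawn before $\xi_r$, and put $\tau=1/256$.

- Each $\zeta_r$, and the final $O$, is drawn from its target law conditional on the earlier draws, without reading the data.
- Each $\xi_r$ is drawn by the exponential mechanism in which a candidate array $\xi$ has weight array $\tau\xi$. This mechanism is balanced for the law of $X$ given $\Pi_r$ and the target law of $\xi_r$ given $\Pi_r$.

Each stage has the same support on every database. The conditional laws of $X$ therefore remain positive, and Lemma 2 applies. By induction, the transcript has the target law, so $O\sim\mu_j$.

The base measures depend only on earlier outputs. Each stage is $4\tau\epsilon$-DP, so the entire transcript is $(L\epsilon/64)$-DP.

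*Step 3: a second run carries little information.* Conditional independence in the target law gives

$$I(O;\Pi_r)\le\frac{H_r}{128}+2\sum_{r'\in\mathcal R,\,r'<r}H_{r'}\le\frac{H_r}{64}. \tag{14}$$

Put $I_r=I(X;\xi_r\mid\Pi_r)$ and $J_r=I(X;\Pi_r,\xi_r)$. The draws of the $\zeta$ variables add no information about $X$, so $J_r$ is the sum of $I_{r'}$ over stages $r'\le r$.

Let $X'$ be drawn from the law of $X$ given $\Pi_r$, conditionally independently of $\xi_r$. Unconditionally, $X'$ has the product law, and $I(X';\xi_r)\le I(X';\Pi_r)\le J_r$. By (2) and (3),

$$I_r\le\tau E\{\xi_r[X]-\xi_r[X']\}\le2\tau(J_r+H_r).$$

We claim that $J_r\le H_r$. If this holds at the earlier stages, then $J_r\le H_r/2+(J_r+H_r)/128$, which implies it at stage $r$. Consequently $I_r\le H_r/64$.

Let $\xi_r'$ be the result of an independent second run of stage $r$ on the same $(X,\Pi_r)$. It has the same law as $\xi_r$, and it is independent of $O$ given $(X,\Pi_r)$. By data processing and (14),

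$$I(O;\xi_r')\le I(O;\Pi_r)+I(X;\xi_r'\mid\Pi_r)\le H_r/32 .$$

Write $E_r$ for expectation conditional on $(X,\Pi_r)$. Fact (b) gives $E\langle u,E_r\xi_r\rangle=E\langle u,\xi_r'\rangle\le\Phi_{r-1}$. Therefore

$$E\langle u,\xi_r-E_r\xi_r\rangle\ge\Phi_r-\Phi_{r-1}-b/L. \tag{15}$$

*Step 4: the gains of the stages add.* Let $\rho_{r,i}(x)$ be the factor by which the probability of the drawn $\xi_r$ changes when $X_i$ is replaced by $x$. Then

$$\rho_r=\frac{e^{g_r}}{E_re^{g_r}},\qquad g_r=d_r-E_rd_r,\qquad d_{r,i}(x)=\tau\big(\xi_{r,i}(x)-\xi_{r,i}(X_i)\big).$$

The product $\prod_r\rho_{r,i}(x)$ is the likelihood ratio of the whole transcript. By independence of the records,

$$E\Big[u_i(O,x)\prod_r\rho_{r,i}(x)\Big]=E[u_i(O,x)\mid X_i=x].$$

Since $u$ is centered, the algorithm's gain is

$$E\Big\langle u,\prod_r\rho_r-1\Big\rangle=\sum_rE\langle u,R_r(\rho_r-1)\rangle,\qquad R_r=\prod_{r'<r}\rho_{r'}, \tag{16}$$

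where all indices range over $\mathcal R$.

Put $e_r=R_r(\rho_r-1)-g_r$. The array $R_r$ is determined by $(X,\Pi_r)$, while $E_r\rho_r=1$ and $E_rg_r=0$. Hence $E_re_r=0$, and in particular $E[e_r\mid\zeta_r]=0$.

We have $|g_r|\le\epsilon/64$. Privacy of the transcript and $L\epsilon\le1$ give $|R_r-1|\le L\epsilon$. From $1\le E_re^{g_r}\le1+E_rg_r^2$, we also get $|\rho_r-1-g_r|\le g_r^2+2E_rg_r^2$. Together these imply

$$|e_r|\le CL\epsilon\big(|g_r|+E_r|g_r|\big).$$

Privacy also gives $\Pr\{X_i=x\mid\xi_r\}\le2f_i(x)$. Therefore

$$E\|g_r\|^2\le E\|d_r\|^2\le CE\|\xi_r\|^2\le CH_r.$$

So fact (c) applies to $e_r/(CL\epsilon)$, and

$$|E\langle u,e_r\rangle|\le CL^2\epsilon b\le Cb/L.$$

The last inequality uses the hypothesis $\epsilon L^3\le1$.

Finally, because $u$ is centered, $\langle u,g_r\rangle=\tau\langle u,\xi_r-E_r\xi_r\rangle$. Combining (13), (15) and (16), the gain is at least $\tau(U-\Phi_0)/9-Cb$. Fact (a) now gives (12). ∎

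**Proof of Theorem 3.** Call the given algorithm $\mathscr M$. For a function $v$ of the features, let $W_v=\sum_i\operatorname{Cov}(K_i,v(X_i))$. Write $W_B$ when $v$ is the indicator of $B$.

*Step 1: indicators.* Let $p=\Pr\{X_1\in B\}\in(0,1)$. We show that

$$W_B(\mathscr M)\le(2+e^\epsilon)W_B(\mathscr E_B). \tag{17}$$

Under $\mathscr E_B$, fix the other records. Let $r_1$ and $r_0$ be the probabilities of selecting $i$ when its features are inside and outside $B$. They satisfy $r_1(1-r_0)=e^\epsilon r_0(1-r_1)$, so

$$r_1-r_0=(1-e^{-\epsilon})\,r_1(1-r_0)\ge(1-e^{-\epsilon})\max\{r_0(1-r_0),\,r_1(1-r_1)\}.$$

With $V=\sum_iE\operatorname{Var}(K_i\mid X)$ computed under $\mathscr E_B$, this gives

$$W_B(\mathscr E_B)\ge(1-e^{-\epsilon})\,p(1-p)V. \tag{18}$$

Now form a Markov chain $X\to O\to\tilde X\to O'$. Here $O=\mathscr M(X)$, the pair $(\tilde X,O)$ has the joint law of the input and output of $\mathscr E_B$, and $O'$ is a fresh run of $\mathscr E_B$ on $\tilde X$.

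Let $\mathscr M'$ be the algorithm $X\mapsto O'$. It has outcome law $\mu$, and $I(X;O')\le I(\tilde X;O')$. The maximizing property in Lemma 2 therefore gives $W_B(\mathscr M')\le W_B(\mathscr E_B)$.

Put $\delta_i(o)=\Pr\{X_i\in B\mid O=o\}$. Inferential privacy keeps the odds $\delta_i/(1-\delta_i)$ within a factor $e^\epsilon$ of $p/(1-p)$. So the values of $\delta_i$ lie in an interval of length

$$\frac{p(1-p)(e^\epsilon-e^{-\epsilon})}{(pe^\epsilon+1-p)(pe^{-\epsilon}+1-p)}\le p(1-p)(e^\epsilon-e^{-\epsilon}).$$

Since $K_i$ is binary,

$$W_B(\mathscr M)-W_B(\mathscr M')=\sum_iE\operatorname{Cov}\big(K_i(O),\delta_i(O)\mid\tilde X\big)\le p(1-p)(e^\epsilon-e^{-\epsilon})V.$$

By (18), this is at most $(1+e^\epsilon)W_B(\mathscr E_B)$. This proves (17).

*Step 2: general functions.* Let $v\ne0$ have mean zero. For $\min v\le t<\max v$, put

$$B_t=\{v>t\},\qquad \Delta(t)=E[v\mid v>t]-E[v\mid v\le t].$$

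The mechanism $\mathscr E_{B_t}$ reads only membership in $B_t$, so $W_v(\mathscr E_{B_t})=\Delta(t)\,W_{B_t}(\mathscr E_{B_t})$. Integrating (17) over $t$ gives

$$W_v(\mathscr M)=\int W_{B_t}(\mathscr M)\,dt\le(2+e^\epsilon)\Big(\int\frac{dt}{\Delta(t)}\Big)\max_BW_v(\mathscr E_B).$$

Between consecutive values of $v$, the quantity $\Delta(t)$ is at least their difference. So the last integral is at most $d-1$.

Also, with $\sigma=Ev_+=Ev_-$, we have $\Delta(t)\ge\max\{|t|,\sigma\}$ and $|v|\le\sigma/f_{\min}$. So the integral is at most $2+2\ln(1/f_{\min})$.

Thus $\lambda W_v(\mathscr M)\le\max_BW_v(\mathscr E_B)$ for every mean-zero $v$. An algorithm with selection curve $q'$ has

$$W_v=nE\big[v(X_1)\big(q'(X_1)-m/n\big)\big].$$

By separation, $\lambda(q-m/n)$ lies in the convex hull of the finitely many centered selection curves of the mechanisms $\mathscr E_B$. ∎
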